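# Sharp finite element error estimates for state-constrained semilinear elliptic optimal control problems on Lipschitz polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider piecewise linear finite elements on quasi-uniform meshes for a semilinear elliptic control problem with a constant state bound on an interior subdomain and no control constraints. The polygonal or polyhedral domain need not be convex. Near a local solution with quadratic growth, we find discrete local solutions whose $L^2$-error is $O(h|\ln h|)$ in two dimensions and $O(h^{1/2})$ in three. Neither bound can be improved for this class of problems and meshes. In three dimensions we also characterize, in terms of the Lagrange multiplier, the solutions for which the order is $s\in[1/2,1)$, provided consecutive mesh sizes are comparable. If the subdomain is of class $C^{1,\alpha}$, $0<\alpha<1$, we obtain the sharp order $(1+\alpha)/2$.

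**Keywords:** optimal control, finite elements, semilinear elliptic PDE, state constraints, nonconvex domains, sharp error estimates

**AMS subject classification:** 49J20, 65K10, 65N15, 65N30

## 1 Introduction

This paper deals with the discretization error in the nonconvex model problem

$$\text{Minimize } J(y,u):=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Omega)}\tag{1.1a}$$

subject to the state equation

$$-\Delta y+d(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega,\tag{1.1b}$$

and the state constraint

$$y(x)\ge y_c\quad\text{for all }x\in\bar\Omega_0.\tag{1.1c}$$

We call it $(\mathbb P)$. Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a Lipschitz polygon or polyhedron and $\Omega_0$ is an interior open subset. The hypotheses on the data are listed in Assumption 1.

For linear-quadratic problems, Deckelnick and Hinze [7] and Meyer [15] proved that the discrete controls converge in $L^2(\Omega)$ with order $h^{2-n/2-\varepsilon}$. Neitzel, Pfefferer, and Rösch [16, Theorem 10] obtained this order for $(\mathbb P)$ on convex domains under a quadratic growth condition. Their theorem is our starting point. Ahmad Ali, Deckelnick, and Hinze [1] gave a comparable estimate for global minima in the plane.

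More is known for special linear-quadratic problems. Finitely many constraints were treated by Leykekhman, Meidner, and Vexler [14]. For smooth bounds on the whole domain, Casas, Mateos, and Vexler [6] showed that the multiplier lies in $H^{-1}(\Omega)$ and deduced the order $h|\ln h|$. Brenner, Gedicke, and Sung [3] obtained $h|\ln h|^{1/2}+h^\tau$ for such bounds. On quasi-uniform meshes $\tau$ is the index of elliptic regularity, which is less than one if $\Omega$ is not convex. The regularity used in [3, 6] fails for $(\mathbb P)$, whose multiplier may have atoms on $\partial\Omega_0$.

We keep the discretization and the growth condition of [16], drop the convexity of $\Omega$, and prove the following bounds for $\|\bar u-\bar u_h\|_{L^2(\Omega)}$.

| $n$ | $\Omega_0$ | Bound | Sharpness |
|---|---|---|---|
| 2 | arbitrary | $h\lvert\ln h\rvert$ | Theorem 6 |
| 3 | arbitrary | $h^{1/2}$ | Theorem 5 |
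| 3 | $C^{1,\alpha}$, $0<\alpha<1$ | $h^{(1+\alpha)/2}$ | Theorem 5 |
| 3 | $C^{1,1}$ | $h\lvert\ln h\rvert$ | not claimed |

All of them follow from Theorem 2, which in three dimensions bounds the error by an energy of the multiplier. This also yields a converse statement. If $n=3$ and consecutive mesh sizes are comparable, the discrete controls attain an order $s\in[1/2,1)$ exactly when the best approximation of $\bar u$ does (Theorem 3).

The proof builds on the two-way feasibility argument of [8, 15, 16]. There, feasibility is restored by a step towards a Slater point, which costs the maximum norm of the state error. We restore it locally instead, so that the error is weighted with the multiplier. The pollution from reentrant corners is smooth near $\bar\Omega_0$, and its first order contributions to the two comparisons cancel.

## 2 Analysis of Problem $(\mathbb P)$

This section rewrites $(\mathbb P)$ as a problem with a convex feasible set and isolates the singular part of the optimal state.

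### 2.1 General setting

We write $V=H_0^1(\Omega)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the norm of $L^\infty(D)$ is $\|\cdot\|_{\infty,D}$, and $\langle y,\mu\rangle=\int y\,d\mu$. Functions on $\Omega$ are extended by zero. Positive constants $c$ are independent of the mesh size, and $a\asymp b$ means $c^{-1}b\le a\le cb$.

**Assumption 1.**

- $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded polygonal or polyhedral Lipschitz domain.
- $\Omega_0$ is open and nonempty, and $K:=\bar\Omega_0\subset\Omega$.
- $\nu>0$, $y_d\in L^2(\Omega)$, and $y_c\in\mathbb R$.
- The function $d(x,y)$ is measurable in $x$ and continuously differentiable in $y$, with $d_y\ge0$ and $d(\cdot,0),d_y(\cdot,0)\in L^\infty(\Omega)$. Moreover, $d_y(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$.

Fix $R>0$ with $7R\le\operatorname{dist}(K,\Gamma)$ and set $K_j=\{x:\operatorname{dist}(x,K)<jR\}$. Fix also $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $K_5$.

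### 2.2 The control-to-state operator and a change of variables

Let $Sw\in V$ solve $-\Delta y=w$. Then

$$\|Sw\|_{C(\bar\Omega)}+\|Sw\|_{H^2(K_5)}+\|Sw\|_{H^{3/2}(\Omega)}\le c\|w\|.\tag{2.1}$$

The first two bounds are classical. The third holds in every bounded Lipschitz domain [12, Theorem B].

Equation (1.1b) has a unique solution $G(u)\in V\cap C(\bar\Omega)$. The map $G$ is Lipschitz from $L^2(\Omega)$ to $V$ and maps bounded sets to bounded sets of $C(\bar\Omega)$, cf. [5]. We put $f(u)=J(G(u),u)$.

**Assumption 2.** The control $\bar u$, with state $\bar y$, is feasible. There are $\beta_0,\delta_0>0$ such that $f(u)\ge f(\bar u)+\beta_0\|u-\bar u\|^2$ for all feasible $u$ with $\|u-\bar u\|\le\delta_0$.

This is the hypothesis of [16, Theorem 10].

In the spirit of the fourth order formulation in [3], we use $w=-\Delta y$ as the unknown. The map $\Theta(w)=w+d(\cdot,Sw)$ is a bijection of $L^2(\Omega)$ with $G(\Theta(w))=Sw$. Its inverse is $u\mapsto u-d(\cdot,G(u))$, and both maps are Lipschitz on bounded sets.

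Set $F=f\circ\Theta$ and $\bar w=\Theta^{-1}(\bar u)$. There are then $\beta,\delta>0$ such that

$$F(w)\ge F(\bar w)+\beta\|w-\bar w\|^2\quad\text{if }Sw\ge y_c\text{ on }K\text{ and }\|w-\bar w\|\le\delta.\tag{2.2}$$

The gradient

$$\nabla F(w)=\nu\Theta(w)+S\big(Sw-y_d+\nu d_y(\cdot,Sw)\Theta(w)\big)\tag{2.3}$$

is Lipschitz on bounded subsets of $L^2(\Omega)$.

### 2.3 Optimality conditions for $(\mathbb P)$

The function $\bar w-\Delta\chi$ is a Slater point for the affine constraint $Sw\ge y_c$. The multiplier rule therefore gives a finite measure $\bar\mu\ge0$, supported in $\{x\in K:\bar y(x)=y_c\}$, with

$$(\nabla F(\bar w),v)=\langle Sv,\bar\mu\rangle\quad\forall v\in L^2(\Omega).\tag{2.4}$$

Taking $v=-\Delta\varphi$ with $\varphi\in C_c^\infty(\Omega)$, we find

$$-\nu\Delta\bar u+\bar g=\bar\mu,\qquad \bar g:=\bar y-y_d+\nu d_y(\cdot,\bar y)\bar u\in L^2(\Omega).\tag{2.5}$$

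Let $\Phi$ and $\Psi$ be the fundamental solutions of $-\Delta$ and $\Delta^2$ given by

$$\Phi=-\frac{\ln|x|}{2\pi},\quad\Psi=\frac{|x|^2(\ln|x|-1)}{8\pi}\quad(n=2),\qquad\Phi=\frac1{4\pi|x|},\quad\Psi=-\frac{|x|}{8\pi}\quad(n=3).$$

In both cases $-\Delta\Psi=\Phi$. We call a function log-Lipschitz if its modulus of continuity is $O(r|\ln r|)$.

**Lemma 1.** *We have $\bar y=\nu^{-1}\Psi*\bar\mu+y_R$, where $\nabla y_R$ is locally log-Lipschitz in $\Omega$. In particular, $\bar y$ is locally Lipschitz, and for $n=2$ its gradient is locally log-Lipschitz.*

*Proof.* By (2.5), $u_R=\bar u-\nu^{-1}\Phi*\bar\mu$ belongs to $H^2_{\rm loc}(\Omega)$. Hence $-\Delta y_R=u_R-d(\cdot,\bar y)$ is locally bounded, and the interior gradient estimate [10, Theorem 3.9] applies after mollification. Finally, $\Psi$ is locally Lipschitz, and for $n=2$ its gradient is locally log-Lipschitz. □

## 3 The Discretized Problem $(\mathbb P_h)$

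**Assumption 3.** $\{\mathcal T_h\}$ is a shape regular, quasi-uniform family of conforming simplicial meshes of $\bar\Omega$. The mesh sizes $h$ form a sequence decreasing to zero.

Assumptions 1–3 are in force from now on, and $h$ is always sufficiently small. Let $U_h$ be the space of continuous piecewise linear functions and $V_h=U_h\cap V$. We denote nodal interpolation by $i_h$, and the Ritz and $L^2$-projections onto $V_h$ by $R_h$ and $\Pi_h$.

### 3.1 The discrete control-to-state operator

By monotonicity, the equation

$$(\nabla y_h,\nabla\varphi_h)+(d(\cdot,y_h),\varphi_h)=(u,\varphi_h)\quad\forall\varphi_h\in V_h$$

has a unique solution $G_h(u)\in V_h$, which depends continuously on $u$. The discrete problem is

$$\text{Minimize }f_h(u_h):=J(G_h(u_h),u_h)\ \text{ subject to }u_h\in U_h,\quad G_h(u_h)\ge y_c\text{ on }K.\tag{$\mathbb P_h$}$$

Put $S_h=R_hS$ and $\Theta_h(w)=w+d(\cdot,S_hw)$. As before, $\Theta_h$ is a homeomorphism of $L^2(\Omega)$ and $G_h(\Theta_h(w))=S_hw$. The gradient of $F_h=f_h\circ\Theta_h$ is given by (2.3) with $S_h,\Theta_h$ in place of $S,\Theta$.

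**Lemma 2.** *For $w\in L^2(\Omega)$,*

$$\|(S-S_h)w\|\le ch\|w\|,\qquad\|S_hw\|_{\infty,\Omega}\le c\|w\|.\tag{3.1}$$

*Moreover, $\|\nabla F(w)-\nabla F_h(w)\|\le ch$ uniformly on bounded sets.*

*Proof.* Let $y=Sw$ and let $j_h$ be the Scott–Zhang operator [19]. By (2.1),

$$\|\nabla(y-R_hy)\|\le\|\nabla(y-j_hy)\|\le ch^{1/2}\|w\|.$$

Duality gives the first estimate. An inverse inequality and $V\hookrightarrow L^6(\Omega)$ give

$$\|R_hy-j_hy\|_{\infty,\Omega}\le ch^{-n/6}\|\nabla(R_hy-j_hy)\|\le c\|w\|.$$

Since $j_h$ is stable in the maximum norm, the second estimate follows. By symmetry of $S_h$, it implies $\|S_hg\|\le c\|g\|_{L^1(\Omega)}$.

Let $g$ be the expression in parentheses in (2.3) and $g_h$ its discrete counterpart. On bounded sets, (3.1) yields $\|\Theta(w)-\Theta_h(w)\|+\|g-g_h\|_{L^1(\Omega)}\le ch$. Now use $Sg-S_hg_h=(S-S_h)g+S_h(g-g_h)$. □

### 3.2 Auxiliary results

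We use the interior estimates of Nitsche and Schatz [17] and of Schatz and Wahlbin [18, Theorem 1.2] in the following form.

**Theorem 1.** *There are $\kappa\ge2$ and $c$ such that, for $y\in V\cap C(\bar\Omega)\cap H^2(K_5)$ and $e=y-R_hy$,*

$$\|\nabla e\|_{L^2(K_3)}\le c\big(h\|y\|_{H^2(K_5)}+\|e\|\big).\tag{3.2}$$

*If also $y\in W^{1,\infty}(K_5)$, $z\in K_3$, $\kappa h\le r\le R/2$, and $B=B_{2r}(z)$, then*

$$\|\nabla e\|_{\infty,B_r(z)}\le c\big(\|\nabla(y-i_hy)\|_{\infty,B}+r^{-1}\|y-i_hy\|_{\infty,B}+r^{-1-n/2}\|e\|_{L^2(B)}\big).\tag{3.3}$$

Fix a radial function $\rho\in C_c^\infty(B_R(0))$ with integral one. For $y=Sv$ we split the Ritz error $e=y-R_hy$ into a smooth part $\rho*e$ and a local part

$$L_hy:=e-\rho*e.$$

By (3.1),

$$\|\rho*e\|_{C^2(\mathbb R^n)}\le c\|e\|\le ch\|v\|.\tag{3.4}$$

The next lemma shows that the local part behaves as it would on a convex domain.

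**Lemma 3.** *Let $v\in L^2(\Omega)$, $y=Sv$, and $e=y-R_hy$.*

*(a) We have $\displaystyle\sum_{T\cap K\ne\emptyset}\|L_hy\|_{\infty,T}^2\le ch^{4-n}\|v\|^2$.*

*(b) If $y\in W^{1,\infty}(K_5)$ and $\xi\in K_1$, then*

$$|L_hy(\xi)|\le ch\int_{B_{2R}(\xi)}\frac{|\nabla e(z)|\,dz}{|z-\xi|^{n-1}(h+|z-\xi|)}.$$

*(c) If $y\in C^1(\bar K_5)$ and*

$$\varrho:=h\|v\|+\sup\{|\nabla y(x)-\nabla y(x')|:x,x'\in K_5,\ |x-x'|\le h\},$$

*then $\|\nabla e\|_{\infty,K_3}\le c\varrho$ and $\|L_hy\|_{\infty,K}\le ch|\ln h|\varrho$.*

*Proof.* Let $P=\Phi-\rho*\Phi$. By the mean value property, this radial function is supported in $\bar B_R(0)$. It satisfies $-\Delta P=\delta_{\{0\}}-\rho$ and $|\nabla^jP(x)|\le c|x|^{2-n-j}$ for $j=1,2$. Here $\delta_{\{0\}}$ is the Dirac measure.

(a) For $\varphi\in L^2(K_1)$, the function $\psi=P*\varphi$ is supported in $\bar K_2$ and satisfies $\|\psi\|_{H^2}\le c\|\varphi\|$. Galerkin orthogonality, (3.1), and (3.2) give

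$$(L_hy,\varphi)=(\nabla e,\nabla(\psi-i_h\psi))\le ch^2\|v\|\|\varphi\|.$$

Thus $\|L_hy\|_{L^2(K_1)}\le ch^2\|v\|$. The scaled Sobolev inequality on an element reads

$$\|L_hy\|^2_{\infty,T}\le ch^{-n}\|L_hy\|^2_{L^2(T)}+ch^{4-n}\|\nabla^2(y-\rho*e)\|^2_{L^2(T)}.$$

Summation proves (a).

(b) Let $P_\xi=P(\cdot-\xi)$. Replace $P_\xi$ inside $B_h(\xi)$ by its constant boundary value, and let $P_h\in V_h$ interpolate the result. Then

$$L_hy(\xi)=\int\nabla e\cdot\nabla(P_\xi-P_h)\,dz.$$

On elements meeting $B_{2h}(\xi)$, both $|\nabla P_\xi(z)|$ and $|\nabla P_h(z)|$ are at most $c|z-\xi|^{1-n}$. On all other elements, $|\nabla(P_\xi-P_h)(z)|\le ch|z-\xi|^{-n}$.

(c) Apply (3.3) with $r=R/2$ and (3.1), and then use (b). □

For $n=3$ we need a precise estimate for the cone $\Psi$. Define

$$k(x)=\frac{\ln(2+|x|^2)}{(1+|x|^2)^{1/2}},\qquad k_h(x)=h\,k(x/h)\asymp\frac{h^2\ln(2+|x|/h)}{h+|x|}.$$

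**Lemma 4.** *Let $n=3$ and $y^x=\chi\Psi(\cdot-x)$. Then $|L_hy^x(\xi)|\le ck_h(\xi-x)$ for all $x,\xi\in K$.*

*Proof.* Both $\|\Delta y^x\|$ and $\|\nabla y^x\|_{\infty,\Omega}$ are bounded uniformly in $x$. Let $e=y^x-R_hy^x$ and $A=h+\|e\|_{\infty,B_R(x)}$. From (3.3) with $r=R/2$ we get $|\nabla e|\le c$ on $K_3$.

Now let $z\in K_3$ with $t=|z-x|\ge4\kappa h$, and use (3.3) with $r=\min(t/4,R/8)$. On the elements involved, $|\nabla^2y^x|\le c/t$, so the interpolation terms are at most $ch/t$. The last term is at most $cA/t$ if $t<R/2$, and at most $ch$ otherwise. Consequently

$$|\nabla e(z)|\le\frac{cA}{A+|z-x|}\quad\text{a.e. in }K_3.\tag{3.5}$$

Insert this into Lemma 3(b) for $\xi\in B_R(x)$ and extend the integral to $\mathbb R^3$. By the rearrangement inequality, the integral is largest for $\xi=x$. With (3.4) we obtain

$$A\le ch+ch\int_0^\infty\frac{A\,dt}{(A+t)(h+t)}\le ch\big(1+\ln(1+A/h)\big).$$

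Hence $A\le ch$, which proves the assertion for $|\xi-x|\le h$.

For $t=|\xi-x|>h$, Lemma 3(b) and (3.5) now give

$$|L_hy^x(\xi)|\le ch^2\int_{\mathbb R^3}\frac{dz}{(h+|z-x|)\,|z-\xi|^2\,(h+|z-\xi|)}.$$

The region $|z-\xi|<t/2$ contributes at most $ct^{-1}\ln(2+t/h)$ to the integral. The regions $t/2\le|z-\xi|\le2t$ and $|z-\xi|>2t$ each contribute at most $c/t$. □

## 4 Convergence Analysis

We measure the concentration of the multiplier by

$$I(r)=\int\bar\mu(\bar B_r(x))\,d\bar\mu(x)$$

and, for $n=3$, by the energy

$$E_h=\iint k_h(x-z)\,d\bar\mu(x)\,d\bar\mu(z).$$

Our error bound is

$$\eta_h=h|\ln h|\quad(n=2),\qquad\eta_h=h|\ln h|+E_h^{1/2}\quad(n=3).\tag{4.1}$$

Since $k$ is bounded, $E_h\le ch$.

### 4.1 Auxiliary results

The following two lemmas replace the step towards a Slater point. The first treats the discretization error at $\bar w$.

**Lemma 5.** *There are $a_h,b_h\in L^2(\Omega)$ such that*

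$$|(S-S_h)\bar w-Sa_h|\le Sb_h\ \text{ on }K,\qquad\|a_h\|+\|b_h\|\le c\eta_h,\qquad\langle Sb_h,\bar\mu\rangle\le c\eta_h^2.$$

*Proof.* Let $e=\bar y-R_h\bar y$ and $a_h=-\Delta(\chi\,(\rho*e))$. Then $\|a_h\|\le ch$ and $e-Sa_h=L_h\bar y$ on $K$. We take $b_h=-\Delta m_h$, where $m_h\in C_c^\infty(\Omega)$ majorizes $|L_h\bar y|$ on $K$.

For $n=2$, Lemmas 1 and 3(c) allow the choice $m_h=ch^2|\ln h|^2\chi$.

For $n=3$, write $\bar y=\nu^{-1}\int y^x\,d\bar\mu(x)+\tilde y$. Then $\Delta\tilde y\in L^2(\Omega)$ and $\tilde y=y_R$ on $K_5$. By Lemmas 3(c) and 4, we may take

$$m_h=c\chi\big(h^2|\ln h|^2+k_h*\bar\mu\big).$$

Clearly $\langle m_h,\bar\mu\rangle\le c\eta_h^2$. On the support of $\nabla\chi$, the function $k_h*\bar\mu$ and its gradient are $O(h^2|\ln h|)$. Moreover, $|\Delta k(x)|\le c(1+|x|)^{-2}$, so that

$$|(\Delta k*\Delta k)(x)|\le c(1+|x|)^{-1}\le ck(x).$$

Scaling gives

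$$\|\Delta k_h*\bar\mu\|^2_{L^2(\mathbb R^3)}=h\iint(\Delta k*\Delta k)\Big(\frac{x-z}h\Big)\,d\bar\mu(x)\,d\bar\mu(z)\le cE_h.$$

Thus $\|b_h\|\le c\eta_h$. □

The second lemma treats an arbitrary increment $v$. Spreading the correction over many elements makes it small relative to $v$.

**Lemma 6.** *For every $\theta>0$ there are $c_\theta,h_\theta>0$ with the following property. If $h\le h_\theta$ and $v\in L^2(\Omega)$, there is $v^\sharp\in L^2(\Omega)$ with*

$$|(S-S_h)v|\le Sv^\sharp\ \text{ on }K,\qquad\|v^\sharp\|\le\theta\|v\|,\qquad\langle Sv^\sharp,\bar\mu\rangle\le c_\theta\eta_h\|v\|.$$

*Proof.* Let $H=\lambda h$ with $\lambda\ge1$. Consider the closed cubes $Q$ of a grid of width $H$ that meet $K$, and set $s_Q=\max_{Q\cap K}|L_hSv|$. Each element meets at most $3^n$ cubes, so Lemma 3(a) gives

$$\sum_Qs_Q^2\le ch^{4-n}\|v\|^2,$$

with $c$ independent of $\lambda$.

Choose smooth functions $0\le\zeta_Q\le1$ that equal one on $Q$, are supported in the doubled cube $2Q$, and satisfy $|\nabla^2\zeta_Q|\le cH^{-2}$. With $c_1$ the constant in (3.4), put

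$$v^\sharp=-\Delta\Big(\sum_Qs_Q\zeta_Q+c_1h\|v\|\chi\Big).$$

The first assertion holds by construction. The doubled cubes have bounded overlap, so

$$\|v^\sharp\|\le c(\lambda^{n/2-2}+h)\|v\|.$$

Choosing first $\lambda$ large and then $h$ small gives the second assertion.

Finally, $\sum_Q\bar\mu(2Q)^2\le cI(4H)$, and the Cauchy–Schwarz inequality yields

$$\langle Sv^\sharp,\bar\mu\rangle\le c\Big(\big(h^{4-n}I(4\lambda h)\big)^{1/2}+h\Big)\|v\|.$$

For $n=2$ we use that $I$ is bounded. For $n=3$ we use $hI(4\lambda h)\le E_h/\min_{|x|\le4\lambda}k(x)$. □

### 4.2 Convergence result and error estimate

**Theorem 2.** *Under Assumptions 1–3, Problem $(\mathbb P_h)$ has, for all sufficiently small $h$, a local solution $\bar u_h\in V_h$ with*

$$\|\bar u-\bar u_h\|\le c\eta_h.$$

*In particular, $\|\bar u-\bar u_h\|\le ch|\ln h|$ for $n=2$ and $\|\bar u-\bar u_h\|\le ch^{1/2}$ for $n=3$.*

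*Proof.* **Step 1: a discretely feasible point.** Put $v_0=a_h+b_h$ and $v_{j+1}=v_j^\sharp$, using Lemma 6 with $\theta=1/2$. Let $\hat w=\bar w+\sum_{j\ge0}v_j$. On $K$ we have

$$Sv_0\ge(S-S_h)\bar w,\qquad Sv_{j+1}\ge(S-S_h)v_j.$$

Adding these inequalities gives $S_h\hat w\ge S\bar w\ge y_c$ on $K$. Since $\|v_j\|\le c2^{-j}\eta_h$,

$$\|\hat w-\bar w\|\le c\eta_h,\qquad\langle S(\hat w-\bar w),\bar\mu\rangle\le\langle Sa_h,\bar\mu\rangle+c\eta_h^2.$$

By (2.4) and the Lipschitz continuity of $\nabla F$,

$$F(\hat w)-F(\bar w)\le\langle Sa_h,\bar\mu\rangle+c\eta_h^2.\tag{4.2}$$

**Step 2: a localized problem.** The set

$$\{w\in L^2(\Omega):S_hw\ge y_c\text{ on }K,\ \|w-\bar w\|\le\delta/2\}$$

is weakly compact and contains $\hat w$. Since $S_h$ has finite rank, $F_h$ is weakly sequentially lower semicontinuous and has a minimizer $w_h$ on this set. Write $v=w_h-\bar w$.

As in [2, Proposition 4.32], we use the Lipschitz constant of $F-F_h$, which is $O(h)$ by Lemma 2. From $F_h(w_h)\le F_h(\hat w)$ we get

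$$F(w_h)-F(\hat w)\le ch\|w_h-\hat w\|\le c\eta_h(\|v\|+\eta_h).\tag{4.3}$$

**Step 3: a continuously feasible point.** Apply Lemma 6 to $v$, with $\theta\le1/2$ to be chosen, and set

$$\check w=w_h-a_h+b_h+v^\sharp.$$

On $K$,

$$S\check w=S_hw_h+\big[(S-S_h)\bar w-Sa_h+Sb_h\big]+\big[(S-S_h)v+Sv^\sharp\big]\ge y_c.$$

Moreover, $\|\check w-w_h\|\le c\eta_h+\theta\|v\|$. For small $h$ this gives

$$\tfrac12\|v\|-c\eta_h\le\|\check w-\bar w\|\le\delta.\tag{4.4}$$

Using (2.4) once more, we obtain

$$\begin{aligned}F(\check w)-F(w_h)&\le\langle S(\check w-w_h),\bar\mu\rangle+c\big(\|v\|+\|\check w-w_h\|\big)\|\check w-w_h\|\\&\le-\langle Sa_h,\bar\mu\rangle+c\eta_h^2+c_\theta\eta_h\|v\|+c\theta\|v\|^2.\end{aligned}\tag{4.5}$$

**Step 4: the error estimate.** Add (4.2), (4.3), and (4.5). The terms containing $a_h$ cancel. With (2.2) and (4.4) we arrive at

$$\|v\|^2\le c\eta_h^2+c_\theta\eta_h\|v\|+c\theta\|v\|^2,$$

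where $c$ does not depend on $\theta$. Fixing $\theta$ small enough yields $\|v\|\le c\eta_h$.

The ball constraint is therefore inactive for small $h$. Hence $\bar u_h=\Theta_h(w_h)$ minimizes $f_h$ locally among all $u\in L^2(\Omega)$ with $G_h(u)\ge y_c$ on $K$. Along the segment from $\bar u_h$ to $\Pi_h\bar u_h$ the discrete state is constant, and the norm of the control decreases strictly unless $\bar u_h=\Pi_h\bar u_h$. So $\bar u_h\in V_h\subset U_h$ is a local solution of $(\mathbb P_h)$. Finally, (3.1) gives

$$\|\bar u-\bar u_h\|=\|\Theta(\bar w)-\Theta_h(w_h)\|\le c(\|v\|+h).\qquad\square$$

## 5 The Exact Order in Three Dimensions

In this section $n=3$, and $\bar u_h$ is the solution from Theorem 2. A dyadic decomposition in $|x-z|$ shows that

$$E_h\le ch\sum_{j\ge0}(j+1)2^{-j}I(2^jh).\tag{5.1}$$

For converse estimates we use an inverse approximation argument of classical type, cf. [20]. Let

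$$\omega(r)=\sup_{|z|\le r}\|\bar u(\cdot+z)-\bar u\|_{L^2(\mathbb R^3)},\qquad\epsilon_h=\|\bar u-\Pi_h\bar u\|.$$

**Lemma 7.** *For small $r$ and for $0<t\le h$,*

$$rI(r)\le c\big(\omega(r)^2+r^4\big),\qquad\omega(t)\le c\Big(\epsilon_h+\frac th\,\omega(h)\Big).\tag{5.2}$$

*Proof.* Let $0\le\zeta\in C_c^\infty(B_3(0))$ equal one on $B_2(0)$, and put $\zeta_r=\zeta(\cdot/r)$. Since $\bar\mu\ge0$, we have $r^3I(r)\le c\|\zeta_r*\bar\mu\|^2$. By (2.5),

$$\zeta_r*\bar\mu=-\nu(\Delta\zeta_r)*\bar u+\zeta_r*\bar g\quad\text{on }K_1.$$

The function $\Delta\zeta_r$ has integral zero and $L^1$-norm $cr$. Hence $\|\zeta_r*\bar\mu\|\le c(r\omega(3r)+r^3)$. The first inequality follows because $\omega$ is subadditive.

For the second, let $\bar u_T$ be the mean of $\bar u$ on $T$. Then

$$\sum_T\|\bar u-\bar u_T\|^2_{L^2(T)}\le\sum_T|T|^{-1}\iint_{T\times T}|\bar u(x)-\bar u(z)|^2\,dx\,dz\le c\,\omega(h)^2.$$

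An inverse inequality gives $h\|\nabla\Pi_h\bar u\|\le c(\epsilon_h+\omega(h))$. Now use $\omega(t)\le2\epsilon_h+t\|\nabla\Pi_h\bar u\|$. □

**Theorem 3.** *Let $n=3$ and $1/2\le s<1$.*

*(a) If the ratios of consecutive mesh sizes are bounded, the following statements are equivalent:*

$$\text{(i) }\|\bar u-\bar u_h\|=O(h^s),\qquad\text{(ii) }\|\bar u-\Pi_h\bar u\|=O(h^s),\qquad\text{(iii) }I(r)=O(r^{2s-1}).$$

*The implications (iii) ⇒ (i) ⇒ (ii) hold without the condition on the ratios.*

*(b) If $I(r)\asymp r^{2s-1}$ for small $r$, then $\|\bar u-\bar u_h\|\asymp h^s$.*

*(c) If $\bar\mu$ has an atom, then $\|\bar u-\bar u_h\|\asymp h^{1/2}$. Otherwise $\|\bar u-\bar u_h\|=o(h^{1/2})$.*

*Proof.* (a) Theorem 2 and (5.1) give (iii) ⇒ (i), and $\bar u_h\in V_h$ gives (i) ⇒ (ii).

Assume (ii). For small $r$, choose a mesh size $h\in[r,cr]$. By (5.2),

$$\omega(\lambda r)\le c_*\big(r^s+\lambda\omega(r)\big)\quad\text{for }0<\lambda<1.$$

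Fix $\lambda$ with $c_*\lambda\le\lambda^s/2$. Then $q(r)=r^{-s}\omega(r)$ satisfies $q(\lambda r)\le c+q(r)/2$ and is therefore bounded. The first inequality in (5.2) gives (iii).

(b) The proof of (a), applied to a family obtained by successive uniform refinement, shows $\omega(r)\le cr^s$. This bound does not refer to any mesh. The first inequality in (5.2) gives the matching lower bound for $\omega$. On the given family, the second inequality with $t=\lambda h$ yields $\epsilon_h\ge(c_1\lambda^s-c_2\lambda)h^s$. Choose $\lambda$ small.

(c) If there is an atom, (b) applies with $s=1/2$. Otherwise $E_h/h\to0$ by dominated convergence. □

We now estimate $I(r)$ from the geometry of $\Omega_0$. The use of second differences at contact points goes back to the regularity theory of the biharmonic obstacle problem [4, 9].

**Theorem 4.** *Let $n=3$.*

*(a) If $\Omega_0$ is a $C^{1,\alpha}$ domain, $0<\alpha<1$, then $\|\bar u-\bar u_h\|\le ch^{(1+\alpha)/2}$.*

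*(b) If $\Omega_0$ is a $C^{1,1}$ domain, then $\|\bar u-\bar u_h\|\le ch|\ln h|$.*

*(c) Let $K$ be a finite union of closed tetrahedra. Either $\bar\mu$ has an atom at one of their vertices and $\|\bar u-\bar u_h\|\asymp h^{1/2}$, or $\|\bar u-\bar u_h\|\le ch|\ln h|^{3/2}$.*

*Proof.* Put $D(w,a)=|w+a|+|w-a|-2|w|\ge0$. Let $x\in\operatorname{supp}\bar\mu$, let $|a|=r$ be small, and suppose that $m\pm a\in K$ and $|m-x|\le r$. Since $\bar y(m\pm a)\ge y_c=\bar y(x)$,

$$\bar y(m+a)+\bar y(m-a)-2\bar y(m)\ge-c|m-x|.$$

By Lemma 1, this implies

$$\int D(m-z,a)\,d\bar\mu(z)\le c\big(|m-x|+r^2|\ln r|\big).\tag{5.3}$$

We have $D(w,a)\ge r$ for $|w|\le r/2$. If $a\times w\ne0$, Taylor's formula gives

$$D(w,a)=\int_{-1}^1(1-|t|)\frac{|a\times w|^2}{|w+ta|^3}\,dt\ge\frac{|a\times w|^2}{(|w|+r)^3}.$$

For orthogonal vectors $a_1,a_2$ of length $r$, we have $|a_1\times w|^2+|a_2\times w|^2\ge r^2|w|^2$. Together these bounds show that

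$$D(w,a_1)+D(w,a_2)\ge\frac{cr^2}{|w|+r}\quad\text{for all }w.$$

(a), (b) Let $0<\alpha\le1$. The set $K$ contains a flat disc of radius $r$ whose center $m$ satisfies $|m-x|\le cr^{1+\alpha}$. Indeed, near its boundary $K$ is the epigraph of a $C^{1,\alpha}$ function. It suffices to take the plane through $x$ parallel to the tangent plane below $x$ and raise it by $cr^{1+\alpha}$. Applying (5.3) to two orthogonal radii of the disc gives

$$\int\frac{d\bar\mu(z)}{|x-z|+r}\le c\big(r^{\alpha-1}+|\ln r|\big).$$

For $\alpha<1$, it follows that $I(r)\le cr^\alpha$, and Theorem 3 applies. For $\alpha=1$, the choice $r=h$ gives $E_h\le ch^2|\ln h|^2$.

(c) Let $t(x)$ be the distance from $x$ to the set of vertices. Every $x\in K$ is the midpoint of a segment in $K$ of length at least $ct(x)$, as one sees by varying its two largest barycentric coordinates. So (5.3) with $m=x$ gives

$$\bar\mu(\bar B_r(x))\le cr|\ln r|\quad\text{for }x\in\operatorname{supp}\bar\mu\text{ and small }r\le ct(x).$$

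A bounded number of these balls covers the part of $\operatorname{supp}\bar\mu$ in a dyadic shell around a vertex. Summing over shells, we obtain $\bar\mu(\{0<t\le r\})\le cr|\ln r|$.

If no vertex is an atom, it follows that $I(r)\le cr|\ln r|$ for small $r$. Then (5.1) gives $E_h\le ch^2|\ln h|^3$. Otherwise Theorem 3(c) applies. □

## 6 Generalizations

### 6.1 Modification of the state constraint

The proofs of Theorems 2 and 3 apply unchanged to any compact $K\subset\Omega$ and any $y_c\in C(K)$. The bound in $(\mathbb P_h)$ may also be replaced by a function $y_{c,h}$ with $|y_c-y_{c,h}|\le ch^2$, for instance the interpolant of a $W^{2,\infty}$ bound. One only adds $ch^2\chi$ to $m_h$ in Lemma 5.

Constraints on all of $\bar\Omega$ are covered if $y_c\in C(\bar\Omega)$ is negative on $\Gamma$. Choose $K$ so that $\bar y-y_c$ has a positive lower bound outside $K$. The problem constrained only on $K$ inherits Assumption 2. In the proof of Lemma 2, density of $H^2(\Omega)$ in $H^{3/2}(\Omega)$ improves $O(h^{1/2})$ to $o(h^{1/2})$ for fixed $w$. Hence $S_h\bar w$, and by (3.1) also $S_hw_h$, converge uniformly to $\bar y$. Thus $\bar u_h$ satisfies the remaining constraints for small $h$.

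### 6.2 More regular states

Suppose that $\bar y$ is of class $W^{2,\infty}$ near $K$, and decrease $R$ accordingly. Lemma 3(c) then permits $m_h=ch^2|\ln h|\chi$. Since $\bar u$ is bounded near $K$, testing (2.5) with a cutoff function gives $I(r)\le cr^{n-2}$. Hence Lemmas 5 and 6 and Theorem 2 hold with $\eta_h=h|\ln h|^{1/2}$.

This regularity is available in the setting of [3]. For the discretization considered here, the term $h^\tau$ can therefore be omitted from the $L^2$-estimate of the control without grading the mesh.

## 7 Examples

We finish by proving the sharpness statements. All examples have

$$\Omega=(-8,8)^n,\qquad d=0,\qquad\nu=1,\qquad y_c=0.$$

They are strongly convex, so Assumption 2 holds and $(\mathbb P_h)$ has a unique solution. They also satisfy the hypotheses of [16]. Balls written without a center are centered at the origin.

### 7.1 Problems with a prescribed multiplier

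Let $\sigma\ge0$ be an even measure on $[-1,1]$ whose mass, multiplied by the Lipschitz constant of $\Psi$ on $B_8$, is at most $1/4$. For an even continuous function $\phi:[-1,1]\to[-1,1]$, put

$$\gamma(t)=te_1+\phi(t)e_n,\qquad g(x)=\int\big[\Psi(x-\gamma(t))-\Psi(\gamma(t))\big]\,d\sigma(t).$$

The map $\phi\mapsto-g\circ\gamma$ sends this set of functions into itself and is a contraction with constant $3/4$. Let $\phi$ be its fixed point and $\bar\mu$ the image of $\sigma$ under $\gamma$.

The function $g$ vanishes at $0$ and has Lipschitz constant at most $1/4$ on $B_5$. So $X(x)=x+g(x)e_n$ is bi-Lipschitz on $B_5$, with $X(\bar B_4)\supset\bar B_3$ and $X(\gamma(t))=te_1$. In particular, $\gamma$ is bi-Lipschitz and $\gamma(0)=0$.

Choose a smooth domain $D_0\subset B_3\cap\{x_n>0\}$ whose boundary contains $\bar B_2\cap\{x_n=0\}$. Let $\chi\in C_c^\infty(B_6)$ equal one on $B_5$, and define

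$$\Omega_0=X^{-1}(D_0),\qquad\bar y=\chi\,(x_n+g),\qquad\bar u=-\Delta\bar y,\qquad y_d=\bar y+\Delta^2\bar y-\bar\mu.$$

Since $\Delta^2\bar y=\bar\mu$ on $B_5$, the function $y_d$ is continuous. We have $\bar y\ge0$ on $K$ and $\bar y=0$ on the curve $\gamma\subset K$. Identity (2.4) holds by the definition of $y_d$. By convexity, $\bar u$ solves $(\mathbb P)$ with multiplier $\bar\mu$.

### 7.2 Three space dimensions

**Theorem 5.** *Let $n=3$ and $0\le\alpha<1$. There is a problem $(\mathbb P)$, with $\Omega_0$ of class $C^{1,\alpha}$ (Lipschitz if $\alpha=0$), such that $\|\bar u-\bar u_h\|\asymp h^{(1+\alpha)/2}$ on every mesh family satisfying Assumption 3.*

*Proof.* Choose $\sigma$ with $\sigma([t-r,t+r])\asymp r^\alpha$ for $t$ in its support and $r\le1$. A small multiple of $\delta_{\{0\}}$ serves for $\alpha=0$, and a small multiple of a symmetric Cantor measure for $\alpha>0$. Then $\bar\mu(\bar B_r(x))\asymp r^\alpha$ on $\operatorname{supp}\bar\mu$, so Theorem 3(b) applies. For $\alpha>0$,

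$$|\nabla g(x)-\nabla g(x')|\le c\int\min\Big(1,\frac{|x-x'|}{|x-z|}\Big)\,d\bar\mu(z)\le c|x-x'|^\alpha.$$

Thus $X$ is a $C^{1,\alpha}$ diffeomorphism. □

### 7.3 Two space dimensions

It is classical that the pointwise error of linear elements can contain a logarithmic factor on suitable meshes, see [11]. We arrange many such error peaks along the contact curve, close to an atom of the multiplier. The atom supplies a second logarithm.

**Theorem 6.** *Let $n=2$, and let $\psi(h)>0$ tend to zero as $h\to0$. There are a problem $(\mathbb P)$ and a mesh family satisfying Assumption 3 such that*

$$\|\bar u-\bar u_h\|\ge\psi(h)\,h|\ln h|$$

*for all sufficiently small $h$ in the family. The domain $\Omega_0$ is of class $C^{1,\alpha}$ for every $\alpha<1$.*

*Proof.* **Step 1: data and meshes.** In this proof $h$ denotes a grid spacing, so the mesh size is $\sqrt2h$. For an increasing sequence of integers $M=M_j$, $j\ge1$, set

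$$h=M^{-12},\qquad N=M^2,\qquad l=M\lceil|\ln h|\rceil h,\qquad\Lambda=Nl\asymp h^{3/4}|\ln h|.$$

We take $M_j$ so large that $16\Lambda<1$ and

$$\psi(\sqrt2h)+|\ln h|^{-1}\le4^{-j}.\tag{7.1}$$

For $k=1,\dots,N$, define

$$t_k=\Lambda+6kl,\qquad p_k=t_ke_1,\qquad Q_k=p_k+[0,l]^2,\qquad B_k^\pm=B_{l/2}(p_k\pm2le_1).$$

Divide each cell of the grid $h\mathbb Z^2$ along the direction $(1,1)$, except in the squares $Q_k$, where the direction $(1,-1)$ is used.

Let $\sigma_j$ be the uniform probability measure on the $4N$ points $\pm(t_k\pm2l)$. Apply Section 7.1 to

$$\sigma=m_0\Big(\delta_{\{0\}}+\tau\sum_{j\ge1}2^{-j}\sigma_j\Big),$$

where $2m_0$ is an admissible mass and $\tau\in(0,1]$ will be fixed below. Since $\nabla\Psi$ is locally log-Lipschitz, $g$, $\phi$, and $\Omega_0$ are of class $C^{1,\alpha}$ for all $\alpha<1$. As $\phi$ is even and $\phi(0)=0$, we have $|\phi(t)|\le c|t|^{7/4}$. Thus, for large $j$,

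$$|\phi(t)|\le h^{5/4}\quad\text{for }|t|\le8\Lambda.\tag{7.2}$$

**Step 2: peaks of the Ritz error.** We claim that, for suitable $\tau$ and large $j$, the error $e=\bar y-R_h\bar y$ satisfies

$$e(\gamma(t_k))-e(z)\ge ch^2|\ln h|^2\quad\text{for }z\in B_k^\pm.\tag{7.3}$$

First consider $y^0=\chi\Psi$ and $e^0=y^0-R_hy^0$. For any choice of diagonals, the stiffness matrix is the five-point operator

$$\mathcal Av(x)=4v(x)-\sum_{|x'-x|=h}v(x').$$

If $\varphi_x$ is the basis function of an interior node $x$, then

$$q(x):=\mathcal Ae^0(x)=\mathcal Ay^0(x)+(\Delta y^0,\varphi_x)=(\nabla(i_hy^0-y^0),\nabla\varphi_x).$$

The integral of $\varphi_x$ is $\frac56h^2$ at the lower left and upper right corners of $Q_k$. It is $\frac76h^2$ at the other two corners and $h^2$ at all remaining nodes. Let $q^*$ equal $\frac16h^2\Phi(p_k)$ at the first two corners, $-\frac16h^2\Phi(p_k)$ at the other two, and zero elsewhere.

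We estimate $q'=q-q^*$, which vanishes outside $B_7$.

- For $|x|\le4h$, the log-Lipschitz continuity of $\nabla y^0$ gives $|q'(x)|\le ch^2|\ln h|$.
- At all other nodes off the boundaries $\partial Q_k$, the patch is point symmetric. Taylor expansion and $|\nabla^4y^0|\le c|x|^{-2}$ give $|q'(x)|\le ch^4|x|^{-2}$.
- On $\partial Q_k$, Taylor expansion gives $|q'|\le ch^3/\Lambda$ away from the corners and $|q'|\le ch^2l/\Lambda$ at the corners.

Since $Nl=\Lambda$, summation yields

$$\sum_x|q'(x)|\le ch^2|\ln h|,\qquad\sum_{\Lambda/2\le|x|\le16\Lambda}|q'(x)|\le ch^2.\tag{7.4}$$

By the expansion of the potential kernel of the planar random walk [13, Theorem 4.4.4], $\mathcal A$ has a fundamental solution on $h\mathbb Z^2$ with

$$\Phi_h(x)=-\frac1{2\pi}\ln(|x|+h)+O\Big(\frac h{|x|+h}\Big).$$

With $*$ denoting the lattice sum,

$$\Phi_h*q^*=\frac{h^2}6\sum_k\Phi(p_k)\pi_k,$$

where $\pi_k$ is the signed sum of the translates of $\Phi_h$ to the four corners of $Q_k$. This is a mixed second difference. At nodes $z$ whose distance from these corners is at least $l/4$, it follows that

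$$|\pi_k(z)|\le c\Big(\frac{l^2}{|z-p_k|^2}+\frac h{|z-p_k|}\Big).$$

The sum of these bounds over $k$ is at most $c(1+(h/l)\ln N)\le c$. On the other hand,

$$\pi_k(p_k)=\frac1{2\pi}\ln(l/h)+O(1)\asymp|\ln h|,\qquad\Phi(p_k)\asymp|\ln h|.$$

Therefore $(\Phi_h*q^*)(p_k)\ge ch^2|\ln h|^2$, whereas $\Phi_h*q^*=O(h^2|\ln h|)$ at nodes whose distance from all corners is at least $l/4$.

Next let $z,z'$ be nodes with $\Lambda\le|z|,|z'|\le8\Lambda$. The difference $\Phi_h(z-x)-\Phi_h(z'-x)$ is $O(|\ln h|)$ for $\Lambda/2\le|x|\le16\Lambda$ and $O(1)$ otherwise. By (7.4), the values of $\Phi_h*q'$ at $z$ and $z'$ differ by $O(h^2|\ln h|)$.

At boundary nodes, $\Phi_h*q=O(h^2|\ln h|)$. The discrete maximum principle thus gives $e^0=\Phi_h*q+O(h^2|\ln h|)$ at all nodes.

We now use Lemma 3(c) with the fixed compact set $\bar B_4$ and $R=1/5$. It gives $\|\nabla e^0\|_{\infty,B_4}\le ch|\ln h|$, which lets us pass from nodes to arbitrary points. With (7.2), we conclude that (7.3) holds for $e^0$, with a constant independent of $\tau$.

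Finally,

$$\bar y-m_0y^0=\chi\,(\Psi*\mu')+\chi\,(x_2-\text{const}),$$

where $\mu'$ has mass $m_0\tau$. Since $\Omega$ is convex, the smooth part of the Ritz error in (3.4) is $O(h^2)$. By Lemma 3(c), the Ritz error of this difference on $B_4$ is at most

$$cm_0\tau h^2|\ln h|^2+ch^2|\ln h|,$$

with $c$ independent of $\tau$. Fixing $\tau$ small proves (7.3).

**Step 3: discrete contact points.** Let $\mathcal E=\|\bar u_h-\bar u\|$, $W=S(\bar u_h-\bar u)$, and $W_h=R_hW$. Then the discrete optimal state is $\bar y_h=\bar y-e+W_h$. Theorem 2 gives $\mathcal E\le ch|\ln h|$. The standard estimates on a convex polygon give

$$\|W\|_{H^2(\Omega)}+\|W\|_{C^{0,4/5}(\bar\Omega)}\le c\mathcal E,\qquad\|W-W_h\|_{\infty,\Omega}\le ch\mathcal E.\tag{7.5}$$

Hence $|\nabla W_h|\le ch^{-1/5}\mathcal E\to0$. On $B_4$ we also have $|\nabla e|\le ch|\ln h|$ and $\partial_2\bar y\ge3/4$. So $\bar y_h$ is strictly increasing in $x_2$ there. Since $\bar y_h\ge0$ on $\gamma$, every zero of $\bar y_h$ in $K\cap B_k^\pm$ lies on $\gamma$.

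**Step 4: the lower bound.** We distinguish two cases.

*Case 1: for at least $N/2$ indices $k$, both sets $K\cap B_k^\pm$ contain a zero $\gamma(s_k^\pm)$ of $\bar y_h$.* From $\bar y_h(\gamma(t_k))\ge0$ and (7.3) we get

$$W_h(\gamma(t_k))-W_h(\gamma(s_k^\pm))\ge ch^2|\ln h|^2.$$

By (7.2) and (7.5), replacing $W_h$ by $W$ and projecting the points onto the $x_1$-axis changes the left side by $O(h^2|\ln h|)$. As $s_k^-<t_k<s_k^+$, the function $W$ has uniform distance at least $ch^2|\ln h|^2$ from all affine functions on $B_{3l}(p_k)$. The Bramble–Hilbert lemma gives

$$l\,\|\nabla^2W\|_{L^2(B_{3l}(p_k))}\ge ch^2|\ln h|^2.$$

These balls are disjoint, so

$$\mathcal E\ge c\sqrt N\,l^{-1}h^2|\ln h|^2\ge ch|\ln h|.$$

*Case 2: at least $N/2$ of the sets $K\cap B_k^\pm$ contain no zero of $\bar y_h$.* In each corresponding ball take a nonnegative scaled cutoff function that equals one on the concentric ball of radius $l/8$ and vanishes outside radius $l/4$. Their sum $\zeta$ satisfies

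$$\|\zeta\|_{H^2(\Omega)}\le\frac{c\sqrt N}l\le\frac c{h|\ln h|},\qquad\langle i_h\zeta,\bar\mu\rangle\ge\frac{m_0\tau2^{-j}}8.$$

Let $v_h\in V_h$ be defined by $S_hv_h=i_h\zeta$. Interpolation and inverse estimates give $\|v_h\|\le c\|\zeta\|_{H^2(\Omega)}$. Both controls $\bar u_h\pm tv_h$ are feasible for small $t$, so $(\nabla F_h(\bar u_h),v_h)=0$. Using $\|(S-S_h)v_h\|_{\infty,\Omega}\le ch\|v_h\|$, (2.4), and Lemma 2, we obtain

$$\frac{m_0\tau2^{-j}}8\le\big(\nabla F(\bar u)-\nabla F_h(\bar u_h),v_h\big)+ch\|v_h\|\le\frac{c(\mathcal E+h)}{h|\ln h|}.$$

In both cases $\mathcal E\ge(c2^{-j}-|\ln h|^{-1})\,h|\ln h|$. The assertion follows from (7.1). □

## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Error analysis for global minima of semilinear optimal control problems*, Math. Control Relat. Fields, 8 (2018), pp. 195–215.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

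[3] S. C. Brenner, J. Gedicke, and L.-Y. Sung, *$P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints*, IMA J. Numer. Anal., 40 (2020), pp. 1–28.

[4] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151–184.

[5] E. Casas, *Boundary control of semilinear elliptic equations with pointwise state constraints*, SIAM J. Control Optim., 31 (1993), pp. 993–1006.

[6] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

[7] K. Deckelnick and M. Hinze, *Convergence of a finite element approximation to a state constrained elliptic control problem*, SIAM J. Numer. Anal., 45 (2007), pp. 1937–1953.

[8] R. S. Falk, *Approximation of a class of optimal control problems with order of convergence estimates*, J. Math. Anal. Appl., 44 (1973), pp. 28–47.

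[9] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math., 9 (1973), pp. 91–103.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[11] R. Haverkamp, *Eine Aussage zur $L_\infty$-Stabilität und zur genauen Konvergenzordnung der $H^1_0$-Projektionen*, Numer. Math., 44 (1984), pp. 393–405.

[12] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

[13] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, Cambridge, 2010.

[14] D. Leykekhman, D. Meidner, and B. Vexler, *Optimal error estimates for finite element discretization of elliptic optimal control problems with finitely many pointwise state constraints*, Comput. Optim. Appl., 55 (2013), pp. 769–802.

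[15] C. Meyer, *Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints*, Control Cybernet., 37 (2008), pp. 51–83.

[16] I. Neitzel, J. Pfefferer, and A. Rösch, *Finite element discretization of state-constrained elliptic optimal control problems with semilinear state equation*, SIAM J. Control Optim., 53 (2015), pp. 874–904. Theorem numbers refer to the preprint of July 3, 2014.

[17] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[18] A. H. Schatz and L. B. Wahlbin, *Interior maximum-norm estimates for finite element methods, Part II*, Math. Comp., 64 (1995), pp. 907–928.

[19] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

[20] O. Widlund, *On best error bounds for approximation by piecewise polynomial functions*, Numer. Math., 27 (1977), pp. 327–338.
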